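# Monotone Arm Sequences under an Unknown Time Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price that only rises, or a dose that only escalates, is confounded with calendar time. We study the continuum-armed bandit with a monotone arm sequence when an unknown trend of total variation at most $V$ is added to the rewards of all arms. Such a trend never changes the best arm, and a bounded one is harmless when arms can be revisited. For Lipschitz quasiconcave objectives and all $0\le V\le T$, we show that the optimal regret under monotonicity is
$$\max\{T^{3/4},\ V^{1/11}T^{17/22},\ V^{2/9}T^{7/9}\},$$
up to a factor $T^{o(1)}$. In particular, a monotone trend of size one raises the optimal exponent from $3/4$ to $7/9$, and it forces linear worst-case regret on every deterministic policy.

## 1 Introduction

Chen [4] and Jia, Li and Ravi [8] studied the continuum-armed bandit in which the arm may move in only one direction. They showed that the optimal regret for Lipschitz quasiconcave objectives is $T^{3/4}$ up to logarithms. Their policies advance through a grid and stop when the reward falls visibly below an earlier level. This rule attributes every significant change in the reward to the change of arm. In both of the applications that motivate [4], the reward also changes with time.

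**Dynamic pricing.** A firm marks up a new product while the excitement of the launch is fading. When revenue declines, either the price has passed its optimum or the market has cooled. The firm could find out by charging an earlier price again, but it has committed not to do so.

**Clinical trials.** The patient population and the standard of care drift during a trial [13]. The usual protection is to randomize patients among treatments concurrently. Under strict escalation, every patient on a higher dose is also a later patient.

We therefore ask whether the best arm can be learned at all when it cannot be separated from time in the usual way, and at what cost. The reward in period $t$ is $f(X_t)+b_t$ plus noise. The trend $b_t$ is unknown, common to all arms, and has total variation at most $V$.

**Main results.** We first observe that the existing policies, being deterministic, cannot handle a trend.

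> **Result.** Every deterministic monotone policy has worst-case regret at least $\min\{V,1\}T/2$.

A monotone policy cannot randomize the order of the arms. It can still randomize when it moves and where it looks closely, and this suffices for learning. Let
$$\Phi(T,V)=\max\{T^{3/4},\ V^{1/11}T^{17/22},\ V^{2/9}T^{7/9}\}.$$

> **Result.** A randomized monotone policy has regret at most $\Phi(T,V)\,T^{o(1)}$.

The regret is thus sublinear even for $V=T^{0.99}$. All three terms of $\Phi$ are necessary.

> **Result.** Every monotone policy has worst-case regret at least $\Phi(T,V)/(\log T)^9$ for large $T$. This holds even if the trend is known to be bounded, or known to be monotone.

**Related literature.** The closest papers are [4, 8], which treat $V=0$. Later work on monotone arms covers parametric demand [9] and smooth convex costs [12], again in a stationary environment. We know of no earlier regret analysis of monotone arms with a time trend. Table 1 compares the rates.

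| Paper | Monotone arms | Trend | Regret |
|---|---|---|---|
| [1, 10] | N | any bounded trend | $T^{2/3}$ |
| [4, 8] | Y | none | $T^{3/4}$ |
| This paper | Y | $V\le T^{-1/4}$ | $T^{3/4}$ |
| This paper | Y | $T^{-1/4}\le V\le T^{-1/26}$ | $V^{1/11}T^{17/22}$ |
| This paper | Y | $T^{-1/26}\le V\le T$ | $V^{2/9}T^{7/9}$ |

*Table 1: Optimal regret with Gaussian noise, up to factors $T^{o(1)}$.*

The variation budget is due to Besbes, Gur and Zeevi [2]. A time-varying baseline common to all arms appears in action-centered bandits [7], where it is removed by randomizing the arm in each period. Non-stationary Lipschitz bandits are handled in [11] by randomly scheduled replays at many scales. Our random choice of scales is in the same spirit, although we can never replay an arm.

In experimental design, Edgington [6] obtained valid tests for a single subject by randomizing the time of an intervention. Randomization tests are also a known protection against trends in adaptive trials [13]. Our stopping rule is a test of this type. Staggered rollouts [14] combine irreversible treatments with time effects, but they compare several units in the same period. We have only one unit.

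Hiding a signal behind a common random drift is the idea of the switching-cost lower bounds in [3, 5]. One of our two priors is a variant of the multi-scale random walk of Dekel, Ding, Koren and Peres [5]. We also use, as [4] does, pairs of objectives that agree until one of them starts to decline.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $|I|$ for the length of an interval $I$. The *drop* of $f$ on $I=[x,x']$ is $\delta(I)=f(x)-f(x')$. All implied constants are absolute.

## 2 Problem Setup

In period $t\in[T]$, the policy chooses $X_t\in[0,1]$ from the past observations and an internal randomizer. It then observes
$$Z_t=f(X_t)+b_t+\xi_t .$$
The policy knows $T$ and $V$, but neither $f$ nor $b$.

**Assumption 1.** The function $f:[0,1]\to[0,1]$ is $1$-Lipschitz and quasiconcave.

Thus $f$ is nondecreasing to the left of a maximizer $x^*$ and nonincreasing to its right.

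**Assumption 2.** The $\xi_t$ are independent of each other and of the randomizer. They have mean zero and variance at most one.

**Assumption 3.** The trend is fixed in advance and satisfies $\sum_{t<T}|b_{t+1}-b_t|\le V$.

**Requirement 1 (Increasing Arm Sequence).** $X_1\le X_2\le\dots\le X_T$.

The trend contributes equally to the policy and to an oracle that always pulls $x^*$. The worst-case regret is therefore
$$R_\pi(T,V)=\sup\Big\{Tf(x^*)-\sum_{t=1}^T\mathrm E[f(X_t)]\Big\},$$
where the supremum is over all instances satisfying Assumptions 1 to 3.

Without Requirement 1, a bounded trend with Gaussian noise causes no difficulty. An adversarial bandit algorithm [1] on a grid of $T^{1/3}$ arms has regret $\tilde O(T^{2/3})$, as in [10]. Under the requirement, a trend can cancel the objective along the entire path.

**Proposition 1.** *Every deterministic policy satisfying Requirement 1 has $R_\pi(T,V)\ge\min\{V,1\}T/2$.*

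To see this, let $v=\min\{V,1\}$ and take $\xi_t=0$. Let $x_1\le\dots\le x_T$ be the arms chosen when every reward is zero. For $f(x)=vx$ and for $f(x)=v(1-x)$, the trend $b_t=-f(x_t)$ is monotone, has variation at most $v$, and makes every reward zero. The two regrets are $v\sum_t(1-x_t)$ and $v\sum_t x_t$, and they add up to $vT$.

## 3 The Algorithm and the Regret Analysis

The algorithm waits for a random time, so that the trend cannot concentrate on the periods that matter. It then skips most of $[0,1]$ and inspects a sparse random family of intervals of many lengths. During an inspection, each move is paired with an equally long pause, and a coin decides which comes first. The effect of the trend then has a random sign, while a decline of $f$ has a fixed sign.

The parameters are
$$\varepsilon=\frac{\Phi(T,V)}T,\qquad q=\max\Big\{\varepsilon^{1/6},\frac1{\varepsilon^2\sqrt T}\Big\},\qquad s=\varepsilon q,\qquad h=\frac\varepsilon q,\qquad N=\lceil\varepsilon T\rceil,$$
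together with $K=\lceil\log_2T\rceil$ and $M=\lceil\exp\sqrt{\log T\log\log T}\,\rceil$. Let $J$ be the least positive integer with $M^{-J}\le s$.

A *cell* of level $j\in\{0,\dots,J\}$ is an interval $[(i-1)M^{-j},iM^{-j}]$ with $i\in[M^j]$. The cells form a tree. Those of level $J$ are its leaves, and every other cell has $M$ children.

> **Algorithm 1: Randomly timed escalation**
>
> 1. Mark each non-leaf cell of length at most $q$ with probability $p=q/(4J)$. Give each cell $I$ a fair sign $S_I$. Draw $U$ uniformly from $[N]$. All draws are independent.
> 2. Pull arm $0$ for $U$ periods.
> 3. For each maximal marked cell $Q$, from left to right, call Scan$(Q,\lceil s^{-2}\rceil)$.
> 4. Pull arm $1$ in all remaining periods.
>
> **Scan$(Q,m)$.** For each child $I=[x,x']$ of $Q$, from left to right, perform the following *step*.
>
> - Pull $x$ for $m$ periods, with average reward $A_I$.
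> - If $S_I=+1$, call Cross$(I)$. Otherwise call Wait$(I)$.
> - Pull the current arm for $m$ periods, with average reward $B_I$.
> - If $S_I=-1$, call Cross$(I)$. Otherwise call Wait$(I)$.
> - Pull $x'$ for $m$ periods, with average reward $C_I$. Set $Y_I=S_I(A_I-2B_I+C_I)$.
>
> After the last child, *the test of $Q$ fires* if at least $K$ children satisfy $Y_I>\max\{0,-\min_{I'}Y_{I'}\}$, where $I'$ ranges over the children of $Q$. In that case, pull the right endpoint of $Q$ for the rest of the horizon.
>
> **Cross$(I)$.** If $|I|>h$, call Scan$(I,\lceil h^{-2}\rceil)$. Otherwise move to the right endpoint of $I$ without using any period.
>
> **Wait$(I)$.** Pull the current arm for as many periods as an uninterrupted Cross$(I)$ takes.

The duration of Cross$(I)$ depends only on $|I|$, so Wait$(I)$ is well defined. The arm never decreases.

**Theorem 2.** *There is an absolute constant $C$ such that, for $T\ge16$ and $0\le V\le T$, Algorithm 1 satisfies*
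$$R_\pi(T,V)\le\Phi(T,V)\exp\big(C\sqrt{\log T\log\log T}\big).$$

The proof is in the appendix. We explain here where the exponents come from, ignoring factors $T^{o(1)}$.

The aim is to stop before $f$ has declined by $\varepsilon$. Such a decline consists of $1/q$ pieces of drop $s$, and a typical piece has length at most $q$. Inspecting a random fraction $q$ of the cells therefore catches some piece.

A given steep decline lies in an inspected cell with probability only $q$. Inside such a cell we can thus afford the larger overshoot $h=\varepsilon/q$, which allows a move of $h$ every $h^{-2}$ periods. Crossing the cell takes at most $q/h^3$ periods. Because of the random start, the trend changes by $V/N$ per period on average. It does not hide a drop of $s$ provided that
$$\frac VN\cdot\frac q{h^3}\le s,\qquad\text{that is,}\qquad Vq^3\le\varepsilon^5T .$$

A small $q$ is therefore desirable, and two constraints limit it. First, a measurement takes $s^{-2}$ periods and should not outlast the crossing. This gives $q\ge\varepsilon^{1/6}$ and the term $V^{2/9}T^{7/9}$. Second, the $q/s$ measurements must fit into $\varepsilon T$ periods. This gives $q\ge\varepsilon^{-2}T^{-1/2}$ and the term $V^{1/11}T^{17/22}$.

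## 4 Lower Bound for the Regret

**Theorem 3 (Lower Bound).** *There is an absolute constant $T_0$ such that, for $T\ge T_0$ and $0\le V\le T$, every policy satisfying Requirement 1 has*
$$R_\pi(T,V)\ge\frac{\Phi(T,V)}{(\log T)^9}.$$
*The bound holds with standard Gaussian noise. It remains true if the trends are restricted to satisfy $|b_t|\le1$, or restricted to be monotone.*

A policy escapes the trend by moving quickly, so the proof begins with a limit on its speed. Suppose the regret is at most $\varepsilon T$. Divide time into windows of $w\ge\varepsilon^{-2}$ periods, and let $\Delta_i$ be the distance covered in window $i$ on a flat part of the objective. Since a decline could begin anywhere, we obtain
$$\sum_i\Delta_i^{4/3}=\tilde O(\varepsilon w^{1/3}).$$
The power $4/3$ captures the fact that a policy may move very fast as long as it does so rarely.

We then construct two random trends that hide a decline of order $\varepsilon$ from every path obeying this limit. A multi-scale Gaussian trend hides a gentle linear decline, which gives $V^{2/9}T^{7/9}$. A trend with sparse Poisson jumps hides a random staircase, which gives $V^{1/11}T^{17/22}$. In the second case we bound the likelihood ratio from below directly, by reassigning each stair of the objective to a jump of the trend.

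## 5 Conclusion

We have determined the optimal regret exponent of the monotone bandit for every size of a common time trend. Randomized timing keeps learning possible, but the exponent exceeds $3/4$ as soon as $V$ is polynomially larger than $T^{-1/4}$.

The results have three limitations. The bounds differ by a subpolynomial factor, which is large at realistic horizons, so Algorithm 1 serves to identify the rate and is not a practical design. The algorithm needs to know $V$, and we do not know whether one policy can attain $\Phi(T,V)$ for all $V$ at once. Finally, although the noise needs only a bounded variance, its law may not depend on the arm, whereas [4] allows such dependence.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
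3. N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
4. N. Chen. Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790, 2021.
5. O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
6. E. Edgington. Randomization tests for one-subject operant experiments. *Journal of Psychology*, 1975.
7. K. Greenewald, A. Tewari, P. Klasnja and S. Murphy. Action centered contextual bandits. *NeurIPS*, 2017.
8. S. Jia, A. Li and R. Ravi. Markdown pricing under unknown demand. Working paper, 2021.
9. S. Jia, A. Li and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.
10. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
11. N. Nguyen, S. Gaucher and C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871.
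12. J. Salem, S. Gupta and V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
13. R. Simon and N. Simon. Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. *Statistics and Probability Letters*, 2011.
14. R. Xiong, S. Athey, M. Bayati and G. Imbens. Optimal experimental design for staggered rollouts. arXiv:1911.03764.

## A Proofs

### A.1 Proof of Theorem 2

The definition of $\Phi$ gives $T^{-1/4}\le\varepsilon\le1$ and $V\le\min\{\varepsilon^{9/2}T,\ \varepsilon^{11}T^{5/2}\}$. Hence $q\le1$, $T^{-1}\le s\le h\le1$, and
$$\frac1{s^2}\le\frac q{h^3}\le\varepsilon T,\qquad \frac q{s^3}\le\varepsilon T,\qquad \frac VN\cdot\frac q{h^3}\le s.\tag{1}$$
There are at most $2M^{J-1}\le2/s$ non-leaf cells.

Set $b_t=b_T$ and $\xi_t=0$ for $t>T$. We analyze the *full run*, which computes every test but never stops and ignores the horizon. Its schedule depends only on the marks, the signs and $U$. The algorithm follows the full run until the first test fires. Let $\hat X$ be the arm at that moment, or $\hat X=1$ if no test fires. If $T_1$ is the time at which the full run completes line 3, the regret is at most
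$$\mathrm E[T_1]+T\,\mathrm E[f(x^*)-f(\hat X)].\tag{2}$$
We call the scans of maximal marked cells *outer* scans.

**Duration.** Let $d(I)$ be the duration of Cross$(I)$. It is zero if $|I|\le h$. Otherwise $d(I)=M(3\lceil h^{-2}\rceil+2d(I'))$ for a child $I'$ of $I$. The recursion has depth $r\le J$ with $M^r\le M|I|/h$, so
$$d(I)\le3\lceil h^{-2}\rceil(2M)^r\le6M2^J|I|/h^3.\tag{3}$$
An outer scan of $Q$ thus takes at most $6M/s^2+12M2^J|Q|/h^3$ periods. The non-leaf cells have total length $J$, and each is marked with probability at most $p$. By (1),
$$\mathrm E[T_1]\le N+p\Big(\frac{12M}{s^3}+\frac{12MJ2^J}{h^3}\Big)\le(2+6M2^J)\,\varepsilon T.\tag{4}$$

**The statistic.** The middle measurement of the step on $I=[x,x']$ is taken at $x'$ if $S_I=+1$, and at $x$ otherwise. In both cases
$$Y_I=\delta(I)+S_IW_I,$$
where $W_I$ is the combination $A_I-2B_I+C_I$ formed with $b_t+\xi_t$ in place of $Z_t$.

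Every step has $|I|\le q/M$. By (1) and (3), it lasts at most $\ell=18\cdot2^Jq/h^3$ periods. The contribution of the trend to $|W_I|$ is at most the variation of $b$ during the step. Given the marks and signs, the step occupies a fixed time interval shifted by $U$. Each increment of $b$ falls in it with probability at most $\ell/N$. The expected contribution is therefore at most $V\ell/N\le18\cdot2^Js$.

The contribution of the noise has variance at most $6/m$. With $\gamma=21\cdot2^J$, we get
$$\mathrm E\big[|W_I|\ \big|\ \text{marks}\big]\le\begin{cases}\gamma s&\text{in an outer scan,}\\ \gamma h&\text{in any scan.}\end{cases}\tag{5}$$

**Stopping too early.** Let $Q\subseteq[0,x^*]$ be a scanned cell. Condition on the noise and on all draws except the signs of the children of $Q$. Since Cross and Wait take equally long, these signs do not affect when the children are measured. So the $W_I$ of the children are fixed.

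Here $Y_I\le S_IW_I$, and the firing event is increasing in the vector $(Y_I)$. If the test fires, it therefore also fires on $(S_IW_I)$. Then $S_IW_I>0$ for the $K$ children with the largest $|W_I|$, with ties broken by position. This has probability at most $2^{-K}\le1/T$. A union bound over the cells, with $1/s\le s^{-2}\le\varepsilon T$, gives
$$\mathsf P(\hat X<x^*)\le\frac2{sT}\le2\varepsilon.\tag{6}$$

**Stopping too late.** Call a cell $Q\subseteq[x^*,1]$ a *$\theta$-witness* if at least $K$ of its children have drop greater than $\theta$. All its children have nonnegative drop. If $Q$ is scanned and all its children have $|W_I|\le\theta/2$, then $K$ of the $Y_I$ exceed $\theta/2$ and none is below $-\theta/2$, so the test fires. By (5) and Markov's inequality,
$$\mathsf P(\text{the test of }Q\text{ does not fire}\mid\text{marks})\le\begin{cases}2M\gamma s/\theta&\text{in an outer scan,}\\ 2M\gamma h/\theta&\text{in any scan.}\end{cases}\tag{7}$$

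The next lemma finds a witness however irregularly $f$ declines.

**Lemma 4.** *Let $\Gamma=2M^2K^J$ and $\theta\ge s$. Every interval $[u,v]\subseteq[x^*,1]$ with drop at least $\Gamma\theta$ contains a $\theta$-witness.*

*Proof.* Call a cell heavy if its intersection with $[u,v]$ has drop greater than $\theta$. The root is heavy. No leaf is heavy, because $f$ is $1$-Lipschitz. Let $n_j$ count the heavy cells of level $j$. At most two of these are not contained in $[u,v]$.

If there is no witness, then $n_{j+1}\le(K-1)n_j+2M$, and by induction $n_j\le2MK^j$. The non-heavy children of heavy cells tile $[0,1]$. The drop on $[u,v]$ is then at most $\theta M\sum_{j<J}n_j<\Gamma\theta$, a contradiction. ∎

Let $\Lambda=(96J+2K)KM\gamma\Gamma$. We claim that for every $D>0$,
$$\mathsf P\big(\hat X\ge x^*,\ f(x^*)-f(\hat X)>D\big)\le\frac1T+\frac{\Lambda\varepsilon}D.\tag{8}$$
We may assume that $D\ge\Lambda\varepsilon$ and that some $y>x^*$ has $f(y)=f(x^*)-D$. On the event in (8), no cell contained in $[x^*,y]$ has a test that fires in the full run. Put
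$$n=\lceil2/p\rceil\le\frac{12J}q,\qquad\theta=\frac D{4Kn\Gamma}\ge s,\qquad\Theta=\frac D{2K\Gamma}.$$
Call a cell *big* if its intersection with $[x^*,y]$ has drop at least $D/(2K)$.

*Case 1: some big cell is marked.* Each level has at most $2K$ big cells, so this case has probability at most $2KJp=Kq/2$. In this case some maximal marked cell $Q^*$ is big.

If $\Theta\ge h$, Lemma 4 gives a $\Theta$-witness inside $Q^*\cap[x^*,y]$. Its length exceeds $h$, so it is scanned. By (7), its test fails to fire with conditional probability at most $2M\gamma h/\Theta$. If $\Theta<h$, this bound exceeds one and holds trivially. The contribution of Case 1 to (8) is at most
$$\frac{Kq}2\cdot\frac{2M\gamma h}\Theta=\frac{2K^2M\gamma\Gamma\varepsilon}D.$$

*Case 2: no big cell is marked.* Cut $[x^*,y]$ into $2K$ consecutive segments of equal drop. Cut each of the $K$ odd-numbered segments into $2n$ pieces of drop $\Gamma\theta$. In each such segment, at least $n$ pieces have length at most $1/n\le q$. Using Lemma 4, fix a $\theta$-witness in each of $n$ such pieces. These witnesses have disjoint interiors and are eligible for marking.

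For an odd segment $i$, let $E_i$ be the event that one of its fixed witnesses is marked, and that the leftmost marked one has no marked proper ancestor other than big cells. Unconditionally,
$$\mathsf P(E_i)\ge1-(1-p)^n-Jp\ge1-e^{-2}-\tfrac14\ge\tfrac12.$$
A common ancestor of witnesses in different odd segments contains an even segment, so it is big. The events $E_i$ thus depend on disjoint sets of marks and are independent. The probability that none occurs is at most $2^{-K}\le1/T$.

If some $E_i$ occurs and no big cell is marked, then a $\theta$-witness in $[x^*,y]$ is a maximal marked cell. By (7), the contribution of Case 2 is at most
$$\frac1T+\frac{2M\gamma s}\theta\le\frac1T+\frac{96JKM\gamma\Gamma\varepsilon}D.$$
This proves (8).

**Combining the bounds.** Integrating (8) over $D\in[1/T,1]$ and adding (6) gives
$$\mathrm E[f(x^*)-f(\hat X)]\le2\varepsilon+2/T+\Lambda\varepsilon\log T.$$
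By (2) and (4), the regret is $O(\Lambda\varepsilon T\log T)$. Finally, $J\le1+\sqrt{\log T/\log\log T}$, so $\log\Lambda=O(\sqrt{\log T\log\log T})$. ∎

### A.2 Proof of Theorem 3

The notation of this proof is independent of Section A.1. Let $L=\log T$, let $T$ be large, and let the noise be standard Gaussian. Fix either of the two restricted classes of trends with variation at most $V$. Let $R$ be the worst-case regret of the policy over that class, and put $\varepsilon=\max\{R,1\}/T$. Since $\Phi\le T$, we may assume $\varepsilon\le L^{-9}$. Set
$$N=\lceil40\varepsilon T\rceil\le T/2,\qquad\lambda=200\varepsilon.$$

Call a prior on trends *admissible* if it gives the class probability at least $1-1/T$. Under such a prior, the expected regret is at most $2\varepsilon T$ for every objective. In particular, if $f$ is nonincreasing and $f(0)-f(x)\ge h$, Requirement 1 gives
$$\mathsf P_f(X_N\ge x)\le4\varepsilon/h.\tag{9}$$

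Let $A=\{X_N\ge1/2\}$, and let $\mathsf P_0$ be the law under $f_0(x)=\max\{1/2,x\}$ and the given prior. Off $A$, the regret for $f_0$ is at least $N/2$. Hence $\mathsf P_0(A)\ge0.9$.

From now on we consider only the periods $t\le N$. We replace $X_t$ by $\min\{X_t,1/2\}$, also when generating rewards. This does not change the law of the capped path, which is constant once it reaches $1/2$. Under $\mathsf P_0$, the rewards are now $1/2+b_t+\xi_t$. We set $X_0=0$.

**A change of measure.** Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussians under $\mathsf P$, and let $d_j$ be predictable. The exponential martingale gives
$$\mathsf P\Big(\exists\,l:\ \sum_{j\le l}d_j\zeta_j\ge u,\ \ \sum_{j\le l}d_j^2\le v\Big)\le e^{-u^2/(2v)}.\tag{10}$$
Suppose that under $\mathsf P'$ the conditional means are shifted to $d_j$, so that the likelihood ratio is $\exp(\sum d_j\zeta_j-\frac12\sum d_j^2)$. Applying (10) to $-d_j$ with $u=2$ and $v=1/L$, and using $e^{5/2}<13$, we obtain
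$$\mathsf P(E)\le13\,\mathsf P'(E)+T^{-2}\quad\text{whenever }\textstyle\sum_jd_j^2\le1/L\text{ on }E.\tag{11}$$

**The speed limit.** Split $[N]$ into $n=\lceil N/w\rceil$ windows of $w$ periods, the last possibly shorter. Let $x_i$ be the last arm of window $i$, let $x_0=0$, and let $\Delta_i=x_i-x_{i-1}$.

**Lemma 5.** *For every admissible prior and every integer $w\ge\varepsilon^{-2}$, the event*
$$G=A\cap\Big\{\sum_i\Delta_i^{4/3}\le L^2\varepsilon w^{1/3}\Big\}$$
*satisfies $\mathsf P_0(G)\ge0.8$.*

*Proof.* Let $h\in[\varepsilon,1/2]$ be a power of two, and cut $[0,1/2]$ into intervals of length $h$. Call such an interval $[x,x+h]$ *rushed* if $X_N\ge x+h$ and at most $1/(h^2L)$ periods have $X_t\in(x,x+h)$.

Under the objective $x'\mapsto1/2-\min\{(x'-x)_+,h\}$, this event has probability at most $4\varepsilon/h$ by (9). The event is determined by the time the arm first reaches $x+h$. Before that time, the mean rewards differ from those under $f_0$ only when $X_t\in(x,x+h)$, and by at most $h$. Applying (11) up to that time gives $\mathsf P_0(\text{rushed})\le53\varepsilon/h$. The expected total length of the rushed intervals of length $h$ is thus $O(\varepsilon/h)$.

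Assign window $i$ to $h$ if $4wLh^3\le\Delta_i<32wLh^3$. Since $wh^2\ge1$, such a window has $\Delta_i\ge4h$. So $[x_{i-1},x_i]$ contains at least $\Delta_i/(2h)$ whole intervals. Every period spent in their interiors belongs to window $i$. Hence at most $wh^2L\le\Delta_i/(4h)$ of them are not rushed, and rushed intervals cover at least a quarter of $[x_{i-1},x_i]$. It follows that
$$\mathrm E_0\sum_{i\text{ assigned to }h}\Delta_i^{4/3}\le(32wL)^{1/3}h\cdot O(\varepsilon/h)=O\big(\varepsilon(wL)^{1/3}\big).$$

Unassigned windows have $\Delta_i<32wL\varepsilon^3$, so together they also contribute $O(\varepsilon(wL)^{1/3})$. There are $O(L)$ values of $h$. Thus $\mathrm E_0\sum_i\Delta_i^{4/3}=O(L^{4/3}\varepsilon w^{1/3})$, and Markov's inequality completes the proof. ∎

**Step 1: no trend.** Apply Lemma 5 with $b=0$ and $w=\max\{N,\lceil\varepsilon^{-2}\rceil\}$. There is a single window, and $\Delta_1=1/2$ on $G$. Hence $w\ge1/(16L^6\varepsilon^3)$, which exceeds $\lceil\varepsilon^{-2}\rceil$. So $w=N\le41\varepsilon T$, and
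$$\varepsilon^4T\ge L^{-7}.\tag{12}$$

**Step 2: a Gaussian trend hides a slope.** We show that
$$V\le L^7\varepsilon^{9/2}T.\tag{13}$$
Suppose not, and take $w=\lceil\varepsilon^{-7/3}L^{-3}\rceil\ge\varepsilon^{-2}$.

*The prior.* For $0\le j\le j^*=\lceil\log_2T\rceil$, split $[N]$ into consecutive *blocks* of level $j$, each of $2^j$ windows. These blocks form a binary tree with root $[N]$. Give each block $B$ of level $j$ an independent variable $\eta_B\sim\mathcal N(0,\sigma_j^2)$, where
$$\sigma_j=\min\{2^jw^{-1/2},\ L^{-2}\}.$$
Let $b_t=\sum_{B\ni t}\eta_B$ for $t\le N$, and keep the trend constant afterwards.

With probability at least $1-1/T$, every block satisfies $|\eta_B|\le3\sqrt L\,\sigma_j$. Then $|b_t|\le1$, and for $t<N$,
$$|b_{t+1}-b_t|\le v_t:=6\sqrt L\sum_{j:\ 2^jw\text{ divides }t}\sigma_j.$$
Moreover,
$$\sum_{t<N}v_t\le6\sqrt L\,(j^*+1)Nw^{-3/2}=O(L^6\varepsilon^{9/2}T)\le V/2.$$
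So the prior is admissible for the bounded class. For the monotone class, add $\sum_{u<\min\{t,N\}}v_u$ to $b_t$. This deterministic shift does not affect the argument below.

*The comparison.* Let $\mathsf P_1$ be the law under $f_1(x)=1/2-\lambda x$. By (9), $\mathsf P_1(A)\le0.04$.

Let $x(B)$ be the arm pulled just before block $B$ begins, and let $B^+$ be the parent of $B$, with the root taken as its own parent. For $t$ in window $i$, define
$$\eta'_B=\eta_B-\lambda\big(x(B)-x(B^+)\big),\qquad\xi'_t=\xi_t-\lambda(X_t-x_{i-1}).$$
By telescoping, under $\mathsf P_1$ we have $Z_t=1/2+\sum_{B\ni t}\eta'_B+\xi'_t$. List the Gaussian variables in the order of their first use. Then $\mathsf P_1$ is obtained from $\mathsf P_0$ by predictable shifts of their means.

For a non-root block, $x(B)-x(B^+)$ is either zero or the distance covered during its left sibling. By Cauchy–Schwarz, the squares of these distances at level $j$ sum to at most $\min\{1,2^j\sum_i\Delta_i^2\}$. Also $\sigma_j^{-2}\le4^{-j}w+L^4$. The squared standardized shifts, including those of the $\xi_t$, therefore sum to at most
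$$\lambda^2\Big(3w\sum_i\Delta_i^2+j^*L^4\Big).$$
On $G$ we have $\sum_i\Delta_i^2\le(\sum_i\Delta_i^{4/3})^{3/2}\le L^3\varepsilon^{3/2}w^{1/2}$. The last display is then
$$O\big(L^3\varepsilon^{7/2}w^{3/2}+\varepsilon^2L^5\big)=O(L^{-3/2})\le1/L.$$
Now (11) gives $0.8\le\mathsf P_0(G)\le13\cdot0.04+T^{-2}$, a contradiction. This proves (13).

**Step 3: a Poisson trend hides a staircase.** We show that if $V\le1$, then
$$V\le L^{24}\varepsilon^{11}T^{5/2}.\tag{14}$$
Suppose not. Together with (13), this implies $\varepsilon^{13}T^3\le L^{-34}$. Put
$$w=\lceil L^7\varepsilon^2T\rceil,\qquad r=\lceil L\sqrt w\rceil,\qquad a=\frac1{2r},\qquad k=\frac\lambda a,\qquad\nu=L^7k^4\varepsilon^3w.$$
By (12), $w\ge\varepsilon^{-2}$. Direct substitution gives
$$k\ge L,\qquad a^2w\le\frac1{4L^2},\qquad\lambda n=O(L^{-7}),\qquad\nu=O(L^{32}\varepsilon^{13}T^3)\le1.$$
On $G$, the choice of $\nu$ gives
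$$\sum_i(k\Delta_i)^{4/3}\le(\nu/L)^{1/3}.\tag{15}$$

*The prior.* Let $\beta_1,\dots,\beta_n$ be independent Poisson variables with mean $\nu$. Set $b_t=-a\sum_{l<i}\beta_l$ in window $i$, and keep the trend constant after period $N$. By a Chernoff bound, with probability at least $1-1/T$ its variation is at most
$$a(2\nu n+L)=O\big(L^{41/2}\varepsilon^{11}T^{5/2}+L^{-7/2}\varepsilon^{-1}T^{-1/2}\big)=O\big(L^{41/2}\varepsilon^{11}T^{5/2}\big)\le V,$$
where the second equality uses (12). The trend is then both monotone and bounded by one, so the prior is admissible for either class.

*The alternative.* For $j\in[r]$, let $I_j=[(j-1)a,ja]$ and $\phi_j(x)=\min\{(x-(j-1)a)_+,a\}$. Let the $\omega_j$ be independent Bernoulli$(\lambda)$ variables, and let $\mathsf P_1$ be the law under the random objective
$$f_\omega=\frac12-\sum_j\omega_j\phi_j.$$
Each $f_\omega$ is nonincreasing and satisfies Assumption 1. Since $\lambda r=k/2\to\infty$, its drop on $[0,1/2]$ is at least $\lambda/4$ with probability $1-o(1)$. By (9),
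$$\mathsf P_1(A)\le0.08+o(1).\tag{16}$$

*A lower bound on the likelihood ratio.* Let $C_i=\{j:I_j\subseteq[x_{i-1},x_i]\}$ be the set of stairs crossed entirely within window $i$. For $t$ in window $i$, define
$$d_{j,t}=\phi_j(X_t)\,\mathbf 1\{x_{i-1}\le(j-1)a\},\qquad\ell_j(t)=\exp\Big(-\sum_{u\le t}d_{j,u}\xi_u-\frac12\sum_{u\le t}d_{j,u}^2\Big).$$
The coefficient $d_{j,t}$ is predictable and lies in $[0,a]$. It vanishes outside the one window, if any, in which $x_{i-1}\le(j-1)a<x_i$. We claim that
$$\mathsf P_1(A)\ge\mathrm E_0[\mathbf 1_A\mathcal L],\qquad\mathcal L=(1-\lambda)^r\prod_{i=1}^n\Big(1+\frac{\beta_iy_i}\nu\Big),\qquad y_i=\frac\lambda{1-\lambda}\sum_{j\in C_i}\ell_j(N).\tag{17}$$

Fix the randomizer and a reward vector $z$. These determine the path and the sets $C_i$. The density of $z$ under $\mathsf P_1$ is a sum over $(\omega,\beta)$. Keep only the terms in which every $j$ with $\omega_j=1$ belongs to some $C_i$, and each $C_i$ contains $e_i\in\{0,1\}$ such indices. For such a term and $t$ in window $i$,
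$$f_\omega(X_t)+b_t=\frac12-a\sum_{l<i}(\beta_l+e_l)-\sum_{j\in C_i}\omega_jd_{j,t}.$$
Substitute $g=\beta+e$. The term is then a product of three factors.

- The Gaussian density equals the density under $f_0$ with Poisson values $g$, multiplied by $\prod_{j:\omega_j=1}\ell_j(N)$. Here $\xi_t$ denotes the residual of $z_t$ in that null model.
- The prior weight of $\omega$ is $(1-\lambda)^r(\lambda/(1-\lambda))^{\sum_ie_i}$.
- The Poisson weight of $\beta$ equals that of $g$, multiplied by $\prod_{i:e_i=1}(g_i/\nu)$. This factor vanishes if $g-e$ has a negative entry, so $g$ may range over all nonnegative integer vectors.

Summing over the retained $\omega$ and over $g$, and then integrating over $z$ and the randomizer, gives (17).

*The sum of the $y_i$.* We work under $\mathsf P_0$. Since $\sum_td_{j,t}^2\le1/(4L^2)$ and $r\le T$, inequality (10) shows that the event
$$F=\{\ell_j(t)\le2\text{ for all }j,t\}$$
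has probability $1-o(1)$.

For $t$ in window $i$, let $\chi_t$ be the predictable indicator that $\max_j\ell_j(t-1)\le2$ and
$$\sum_{l<i}(k\Delta_l)^2+k^2(X_t-x_{i-1})^2\le1.$$
Consider the sum of martingale differences
$$H=\lambda\sum_t\chi_t\sum_j\big(\ell_j(t)-\ell_j(t-1)\big).$$
At time $t$, at most $(X_t-x_{i-1})/a+1$ indices have $d_{j,t}\ne0$. When $\chi_t=1$, each of their increments has conditional standard deviation at most $2(e^{a^2}-1)^{1/2}\le4a$. The $t$-th term of $H$ thus has conditional standard deviation at most $4a\chi_t\big(k(X_t-x_{i-1})+\lambda\big)$. Summing the variances gives
$$\mathrm E_0[H^2]\le32a^2w(1+n\lambda^2)=O(L^{-2}).$$

The event $G'=G\cap F\cap\{|H|\le L^{-1/2}\}$ therefore has probability at least $0.8-o(1)$. On $G'$, inequality (15) shows that every $\chi_t$ equals one, so $\lambda\sum_j\ell_j(N)=\lambda r+H$. On $A$, at most $n$ indices lie outside $\bigcup_iC_i$. Hence, on $G'$,
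$$\sum_iy_i\ge\frac{\lambda r-L^{-1/2}-2\lambda n}{1-\lambda}=\frac{\lambda r}{1-\lambda}-o(1).\tag{18}$$
On $G'$ we also have $y_i\le4k\Delta_i$, so (15) gives
$$(2/\nu)^{1/3}\sum_iy_i^{4/3}=O(L^{-1/3}).\tag{19}$$

*The product.* For $u\ge0$,
$$\frac1{1+u}=1-u+\frac{u^2}{1+u}\le1-u+u^{4/3}.$$
By Hölder's inequality, $\mathrm E[(\beta_i/\nu)^{4/3}]\le(1+1/\nu)^{1/3}\le(2/\nu)^{1/3}$. The variable $y_i$ is determined by the end of window $i$, while $\beta_i$ affects only later windows. Conditioning successively, we see that
$$\Pi=\prod_i\frac{\exp\big(y_i-(2/\nu)^{1/3}y_i^{4/3}\big)}{1+\beta_iy_i/\nu}$$
has expectation at most one. So $G'\cap\{\Pi\le2\}$ has probability at least $0.3-o(1)$.

On this event, (18), (19) and the inequality $(1-\lambda)^r\ge e^{-\lambda r/(1-\lambda)}$ give $\mathcal L\ge1/2-o(1)$. By (17), $\mathsf P_1(A)\ge0.15-o(1)$. This contradicts (16) and proves (14).

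**Combining the steps.** Inequalities (12) and (13) give
$$\varepsilon T\ge L^{-7/4}T^{3/4}\qquad\text{and}\qquad\varepsilon T\ge L^{-14/9}V^{2/9}T^{7/9}.$$
If $V\le1$, inequality (14) gives $\varepsilon T\ge L^{-24/11}V^{1/11}T^{17/22}$. If $V>1$, the middle term of $\Phi$ is smaller than the last one. In either case $\varepsilon T\ge\Phi(T,V)/L^3>1$, so $R=\varepsilon T\ge\Phi(T,V)/L^9$. ∎
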